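\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\header{\vspace{1mm}\noindent}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\fpool}{f_{\mathrm{POOL}}}
\newcommand{\fout}{f_{\mathrm{OUT}}}

\begin{document}

\title{Substructure Sizes Suffice: A Short Proof that SGOOD Is Strictly More Expressive than 1\&2-WL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pooling over substructures is a common way to strengthen graph neural networks. The SGOOD encoder of Ding et al.\ pools over modularity communities, and its theoretical guarantee is that it is strictly more expressive than the 1\&2-WL tests. However, the original proof is a nested case analysis of the communities and super graphs of all 2-regular graphs. We give a short proof that has no cases, computes no partition, and never looks at an edge of the super graph. The output of SGOOD determines the node representations, grouped by community. Their union recovers the WL colors, and the size of the largest group separates a 21-cycle from seven triangles. The proof holds for every tie-breaking rule of the community detector and needs no assumption on the second-level network. We also show that the intermediate claim of the original proof, that all non-isomorphic 2-regular graphs are separated, is false in general.
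\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Graph-level learning relies on encoders that give different graphs different representations. Message-passing graph neural networks (GNNs) separate no more graphs than the Weisfeiler--Leman test 1-WL~\cite{xu,morris}. To detect out-of-distribution graphs, Ding et al.~\cite{sgood} introduced SGOOD, which runs one GNN on the input graph, pools over its communities, and runs a second GNN on the resulting super graph. Their main theorem~\cite[Proposition~3.2]{sgood} says that this encoder is strictly more expressive than 1\&2-WL.

The proof in~\cite{sgood} has two parts. The first shows that no WL information is lost, by cases on the number of super nodes. The second aims to separate all 2-regular graphs, by cases on the numbers of cycles and of communities. Both parts use the expressive power of the second GNN. The second part also has to identify the communities. This is delicate, since they depend on tie-breaking, and the description used there fails for long cycles.

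In this paper, we prove the theorem without either ingredient. The key is to choose larger witness graphs than usual. In a union of triangles, every community has at most three nodes, because communities are connected. In a long enough cycle, some community has more, because modularity rewards merging small neighbors. Injective pooling detects the difference. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We derive the full theorem from one decoding step and the inequality $21>2\cdot3\cdot3$ (Section~\ref{sec:proof}).
\item We remove all hypotheses on the second GNN, which may even have no layers.
\item Separately from the proof, we give a counterexample to the claim about all 2-regular graphs, and we extend the theorem to other substructure detectors (Section~\ref{sec:analysis}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Graphs $G=(V,E)$ are finite, simple and undirected. A node $v$ has attribute $\mathbf{x}_v$ and neighborhood $N(v)$. We write $\ms{\cdot}$ for multisets, $C_n$ for the $n$-cycle, and $kC_n$ for $k$ disjoint copies of it. In all examples, every node has the same attribute.

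\header
\textbf{The WL Tests.}
The 1-WL colors are $c^{(0)}_v=\mathbf{x}_v$ and
\[
c^{(l+1)}_v=\bigl(c^{(l)}_v,\ms{c^{(l)}_u: u\in N(v)}\bigr).
\]
The test separates two graphs in round $t$ if their multisets of colors $c^{(t)}_v$ differ. The name 1\&2-WL reflects the standard fact that 2-WL, in its oblivious (non-folklore) form, separates exactly the same pairs as 1-WL~\cite{grohe}. An encoder is \emph{strictly more expressive} than 1\&2-WL if it separates all of these pairs and at least one further non-isomorphic pair.

\header
\textbf{The SGOOD Encoder.}
A detector supplies a partition $\PP$ of $V$ into \emph{substructures}, which are required to induce connected subgraphs. Two substructures are \emph{adjacent} if an edge joins them. The super graph $\SG$ has node set $\PP$, these adjacencies, and a loop at each node. Starting from $\hh^{(0)}_v=\mathbf{x}_v$, the first GNN applies $L_1\ge1$ layers
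\[
\hh^{(l+1)}_v=F_l\bigl(\hh^{(l)}_v,\ms{\hh^{(l)}_u:u\in N(v)}\bigr)
\]
and outputs the concatenation $\hh_v=(\hh^{(1)}_v,\dots,\hh^{(L_1)}_v)$. Each $A\in\PP$ receives the feature
\begin{equation}\label{eq:pool}
\hh^{(0)}_A=\fpool\bigl(\ms{\hh_v:v\in A}\bigr).
\end{equation}
The second GNN applies $L_2$ layers of the same form on $\SG$. The final representation is
\begin{equation}\label{eq:out}
\hh_{\SG}=\fout\bigl(\ms{(\hh^{(0)}_A,\dots,\hh^{(L_2)}_A):A\in\PP}\bigr).
\end{equation}

As in the analysis of~\cite{sgood}, the first GNN is a GIN~\cite{xu} with injective layer maps $F_l$. It has \emph{sufficiently many layers} if $L_1$ is at least the number of rounds that 1-WL needs on the graphs being compared. For graphs with at most $n$ nodes, $L_1=2n$ is enough, since the color classes of the disjoint union of two such graphs can be refined fewer than $2n$ times.

\header
\textbf{Modularity-based Substructures.}
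In a graph with $m\ge1$ edges, let $e(A)$ be the number of edges inside $A$, $e(A,B)$ the number between $A$ and $B$, and $d(A)$ the sum of the degrees in $A$. The modularity of $\PP$ is
\[
Q(\PP)=\sum_{A\in\PP}\Bigl(\frac{e(A)}{m}-\frac{d(A)^2}{4m^2}\Bigr).
\]
In a 2-regular graph on $n$ nodes, $m=n$ and $d(A)=2|A|$. Merging $A$ and $B$ therefore changes $Q$ by
\begin{equation}\label{eq:gain}
\Delta Q=\frac{n\,e(A,B)-2|A||B|}{n^2}.
\end{equation}
The detector of SGOOD is the greedy algorithm of Clauset, Newman and Moore~\cite{cnm}. It starts from singletons, repeatedly merges an adjacent pair with the largest change in $Q$, and returns the best partition encountered. Hence, however ties are broken,
\begin{equation}\tag{$*$}\label{eq:stable}
\text{no merge of two adjacent substructures increases $Q$,}
\end{equation}
for otherwise the next partition would have been better. Property~\eqref{eq:stable} also holds if the algorithm stops once no merge is profitable, or if $Q$ is maximized exactly.

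\section{The Short Proof}\label{sec:proof}

\header
\textbf{Proof Overview.}
We read the encoder backwards, from $\hh_{\SG}$ to the node representations grouped by substructure. Forgetting the groups gives the power of 1-WL. Keeping only their sizes gives strictness.

\begin{proposition}\label{prop:main}
Suppose that the first GNN has sufficiently many layers and that $\fpool$ and $\fout$ are injective. Then SGOOD is strictly more expressive than 1\&2-WL. This holds for every second GNN, including $L_2=0$, and for every tie-breaking rule of the detector.
\end{proposition}

\begin{proof}
Given $\hh_{\SG}$, invert $\fout$ in Eq.~\eqref{eq:out}, keep the entry $\hh^{(0)}_A$ of each tuple, and invert $\fpool$ in Eq.~\eqref{eq:pool}. This recovers
\[
\MM(G)=\ms{\,\ms{\hh_v:v\in A}:A\in\PP\,}.
\]
So SGOOD separates any two graphs on which $\MM$ differs. These include every pair separated by 1-WL (Lemma~\ref{lm:union}) and one further pair (Lemma~\ref{lm:size}).
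\end{proof}

\begin{lemma}\label{lm:union}
If 1-WL separates $G_1$ and $G_2$ in a round $t\le L_1$, then $\MM(G_1)\ne\MM(G_2)$.
\end{lemma}

\begin{proof}
Since $F_l$ is injective, $\hh^{(l+1)}_v$ determines $\hh^{(l)}_v$ and $\ms{\hh^{(l)}_u:u\in N(v)}$. By induction, $\hh^{(l)}_v$ determines $c^{(0)}_v,\dots,c^{(l)}_v$, by a rule independent of the graph. Since $\PP$ is a partition, the union of the members of $\MM(G)$, with multiplicities, is $\ms{\hh_v:v\in V}$. Thus $\MM(G)$ determines $\ms{c^{(t)}_v:v\in V}$.
\end{proof}

\begin{lemma}\label{lm:size}
1-WL does not separate $7C_3$ from $C_{21}$, but $\MM(7C_3)\ne\MM(C_{21})$.
\end{lemma}

\begin{proof}
Both graphs are 2-regular on 21 nodes, so in each round all their nodes receive the same color.

Every substructure of $7C_3$ is connected, and so has at most three nodes. If the same were true of the connected graph $C_{21}$, it would have two adjacent substructures with at most three nodes each. By Eq.~\eqref{eq:gain}, merging them would give
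\[
\Delta Q\ge\frac{21-2\cdot3\cdot3}{21^2}>0,
\]
contrary to~\eqref{eq:stable}. Hence $\MM(C_{21})$ has a member of size at least four, and $\MM(7C_3)$ has none.
\end{proof}

This completes the proof of the theorem.

\section{Further Analysis}\label{sec:analysis}

The two results below describe the scope of Proposition~\ref{prop:main}. Its proof uses neither of them.

\subsection{General 2-Regular Graphs}

On the way to the theorem, \cite[Lemma~3.5]{sgood} asserts that SGOOD separates any two non-isomorphic 2-regular graphs of the same order. The argument infers from the connectedness of communities that, in a disconnected 2-regular graph, each community is a whole cycle. Modularity, however, cuts long cycles into paths~\cite{brandes}, and the assertion itself fails.

\begin{proposition}\label{prop:counter}
If $C_{64}$ and $2C_{32}$ are given partitions of maximum modularity, then they have the same SGOOD representation for all depths and parameters. The greedy detector returns such partitions when nodes are numbered consecutively around each cycle and ties are broken lexicographically by least nodes.
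\end{proposition}

\begin{proof}
In either graph,
\[
64^2\bigl(1-Q(\PP)\bigr)=\sum_{A\in\PP}\Bigl(64\bigl(|A|-e(A)\bigr)+|A|^2\Bigr).
\]
By Eq.~\eqref{eq:gain}, splitting a component off a disconnected part increases $Q$. So we need only consider parts that are paths or whole cycles. A path on $s$ nodes contributes $64+s^2\ge16s$, with equality only for $s=8$. A whole cycle has $s\ge32$ nodes and contributes $s^2>16s$. The sum is therefore at least $16\cdot64$, and the maximizers of $Q$ are exactly the partitions into 8-node paths.

The super graphs are then $C_8$ and $2C_4$, with loops. All nodes of the two input graphs have the same $\hh_v$, so all super nodes have the same initial feature. They also have the same degree, so their features agree after every layer. In both graphs, $\fout$ receives eight copies of the same tuple.

The greedy run has three phases, $s=1,2,4$. At the start of phase $s$, each cycle is cut into an even number of $s$-node paths. During the phase, all parts have size $s$ or $2s$, and each cycle has at least four parts, so adjacent parts are joined by exactly one edge. By Eq.~\eqref{eq:gain}, the best merges join two adjacent parts of size $s$, with gain $(64-2s^2)/64^2>0$. The tie rule joins the first part to the second, the third to the fourth, and so on, until all parts have size $2s$. After the third phase, the algorithm has reached a partition into 8-node paths. This is the only maximizer in its run, so it is returned.
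\end{proof}

\subsection{Other Substructure Detectors}

The analysis in~\cite{sgood} concerns modularity, but the encoder accepts other detectors. Lemma~\ref{lm:union} holds for all of them. Strictness requires some condition, since a detector that always returns singletons leaves an ordinary message-passing GNN. With one injective layer on the super graph, it is enough that the detector groups two nodes in one of two small graphs.

\begin{proposition}\label{prop:any}
Suppose that $L_2\ge1$, and that $\fout$ and the first layer of the second GNN are injective. Give $C_6$ and $2C_3$ any partitions into connected substructures. If some substructure of either graph has more than one node, then SGOOD separates the two graphs.
\end{proposition}

\begin{proof}
Suppose that the representations agree. Since $\hh^{(1)}_A$ determines the degree of $A$, the super graphs have the same multiset of degrees. Ignore the loops. The super graph of $C_6$ is a single node, a single edge or a cycle, so it is connected and regular. That of $2C_3$ consists of two disjoint cliques with at most three nodes each. Regularity forces the cliques to have the same size $a$. The first super graph is then connected and $(a-1)$-regular on $2a$ nodes, which is impossible for $a\le2$. Thus $a=3$, and both partitions consist of singletons.
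\end{proof}

\section{Related Work}\label{sec:related}

\header
\textbf{Expressive Power of Pooling.}
The theorem, and the use of 2-regular graphs to witness strictness, are due to Ding et al.~\cite{sgood}. Lemma~\ref{lm:union} contains no new idea. Its induction is that of Xu et al.~\cite{xu} and Morris et al.~\cite{morris}. The observation that pooling over a partition loses no information appears in~\cite{sgood} and, for sum pooling, in Bianchi and Lachi~\cite{bianchi}.

The closest general results are those of Lachi et al.~\cite{lachi23,lachi25}. They give conditions under which pooling increases expressivity, and they establish the principle that clusters chosen from the graph structure can expose differences invisible to WL. To apply such a principle to SGOOD, one must still exhibit a pair on which its detector does so. Lemma~\ref{lm:size} provides one, and the rest of our proof is direct. Wollschl\"ager et al.~\cite{woll} obtain strictness for fragmentations that recover every copy of a given pattern, which a community partition need not do. Sbicego et al.~\cite{sbicego} show that message passing inside clusters adds further power for suitable partitions.

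The pair $C_6$, $2C_3$ is the textbook failure of 1-WL, and the proof in~\cite{sgood} could be shortened by restricting it to this pair. That route still has to identify the communities of the triangles, describe both super graphs, and use the power of the second GNN. Proposition~\ref{prop:any} adapts it to general detectors. Section~\ref{sec:proof} avoids all three steps.

\header
\textbf{Modularity Clustering.}
The merge formula behind Eq.~\eqref{eq:gain} is the basis of the greedy algorithm~\cite{cnm}. The tendency of modularity to merge small adjacent communities in a large graph is the resolution limit of Fortunato and Barth\'elemy~\cite{fortunato}. The inequality in Lemma~\ref{lm:size} is an instance of it, used here as a source of expressive power. Brandes et al.~\cite{brandes} study the optimal clusterings of cycles, and the first step of Proposition~\ref{prop:counter} is a calculation of the same kind.

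\section{Conclusion}

We gave a short proof that SGOOD is strictly more expressive than 1\&2-WL. Injective pooling and readout retain both the WL colors and the sizes of the substructures, and the sizes alone separate $C_{21}$ from $7C_3$. The guarantee therefore holds without message passing on the super graph, even though SGOOD does not separate all 2-regular graphs.

\end{document}
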